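\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{An iterated-logarithm threshold for certified\\ principal feature detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
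Gradient-based dimension reduction replaces a target measure by a ridge update of a reference measure, and bounds the error by the trailing eigenvalues of a diagnostic matrix. For $\alpha$-divergences with $0<\alpha<1$, this certificate requires only a Poincar\'e inequality for the conditionals of the reference, which seems to leave room for exponential tails. We determine how much room there is. First, we show that the conditional Poincar\'e inequality is necessary for any certificate that vanishes with the trailing eigenvalues. Second, we prove that a measure satisfying it with constant $C$ either lives within bounded distance of a line, or has in every direction one of its two tails below $\exp(-(1-o(1))R^2/(4C\log\log R))$ along a sequence $R\to\infty$. No convexity, symmetry or independence is assumed. Third, we construct smooth, even, log-concave measures showing that both the iterated logarithm and the constant $4$ are optimal. In particular, a fully supported reference with a single Laplace or Student marginal admits no such certificate at any rank.
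\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Amari $\alpha$-divergences, gradient-based dimension reduction, heavy tails, law of the iterated logarithm, subspace Poincar\'e inequality.}

\section{Introduction}\label{sec:intro}

A probability measure in high dimension is much easier to sample when it differs from a known reference in only a few directions. In Bayesian inference the reference is the prior, and priors that promote sparsity or robustness have tails heavier than Gaussian. It therefore matters which references are compatible with the error guarantees of dimension reduction.

We work in the setting of Zahm et al.~\cite{ZCLSM} and of Li, Marzouk and Zahm~\cite{LMZ}. A target $\d\pi\propto\ell\,\d\mu$ on $\R^d$ is approximated by
\[
\d\widetilde\pi_r(z)\propto\widetilde\ell_r(U_r^\T z)\,\d\mu(z),
\]
where the \emph{principal features} $U_r\in\R^{d\times r}$ are the leading eigenvectors of the diagnostic matrix
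\[
H=\int\nabla\log\ell\,(\nabla\log\ell)^\T\,\d\pi .
\]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and let $\pi^\opt_{\alpha,r}$ be the best approximation with these features for the Amari divergence $D_\alpha$. For $0<\alpha\le1$, the main result of \cite{LMZ} is the certificate
\begin{equation}\label{eq:LMZ}
D_\alpha(\pi\,\|\,\pi^\opt_{\alpha,r})\le\mathcal J_\alpha\Big(C^\sub_\beta(\mu)\sum_{k>r}\lambda_k\Big),\qquad\beta=\min\{1/\alpha,2\}.
\end{equation}
Here $\mathcal J_\alpha$ is explicit, and $C_\beta^\sub(\mu)$ is the largest $\beta$-Sobolev constant of a conditional of $\mu$ on an affine subspace.

For $\alpha=1$ the hypothesis is a logarithmic Sobolev inequality, which forces Gaussian tails. For $\alpha<1$ it is equivalent to the subspace Poincar\'e inequality $C_2^\sub(\mu)<\infty$, and the ordinary Poincar\'e inequality allows exponential tails. Accordingly, \cite[Section~8]{LMZ} raises the possibility of a finer interplay between the divergence and the tails of the reference. The standard sufficient condition \cite[Proposition~3.4]{LMZ} covers only sub-Gaussian measures, however, and independent exponential variables are known to fail \cite{PWW}. We ask:
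\begin{center}
\emph{How heavy can the tails of $\mu$ be if its principal features are to have any certificate?}
\end{center}

Our main contribution is that the threshold is
\begin{equation}\label{eq:threshold}
\exp\Big(-\frac{R^2}{4\,C^\sub_2(\mu)\,\log\log R}\Big).
\end{equation}
Theorem~\ref{thm:necessity} shows that any bound on the error that tends to zero with $\sum_{k>r}\lambda_k$ implies a uniform Poincar\'e inequality for the conditionals of codimension $r$. Theorem~\ref{thm:tail} shows that this inequality, for a single $r\in\{1,\dots,d-1\}$, rules out two-sided tails that stay heavier than \eqref{eq:threshold}, unless $\mu$ is confined to a tube around a line. Theorem~\ref{thm:sharp} gives explicit, fully supported, log-concave measures that approach \eqref{eq:threshold}, constant included. Thus leaving the Kullback--Leibler (KL) divergence does admit heavier two-sided tails, but it gains exactly a factor of order $\log\log R$ in the exponent.

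Section~\ref{sec:certificate} defines the optimal certificate and relates it to the Poincar\'e inequality. Section~\ref{sec:tails} states the tail bound, and Section~\ref{sec:sharp} shows that it is sharp. Related work is discussed in Section~\ref{sec:literature}. The proofs are in Appendix~\ref{sec:proofs}.

\section{Optimal certificate for Amari $\alpha$-divergences}\label{sec:certificate}

\subsection{Notation}

Throughout, $d\ge2$ and $1\le r\le d-1$. The reference $\mu$ has a Lebesgue density that is bounded below by a positive constant on some ball. Every continuous density qualifies. We write $|\cdot|$ for the Euclidean norm and $B(z,\eps)$ for balls.

\medskip\noindent\textbf{Conditional Poincar\'e constants.}
For a probability measure $\nu$ on an affine subspace, $C_2(\nu)$ is the least $C$ such that $\Var_\nu(f)\le C\int|\nabla f|^2\d\nu$ for all smooth bounded $f$ with bounded gradient on that subspace. It suffices to test compactly supported $f$. Given $U\in\R^{d\times r}$ with orthonormal columns, we write $U_\perp$ for an orthonormal completion and $\nabla_\perp=U_\perp^\T\nabla$. For $X\sim\mu$, let $\mu_r$ be the law of $U^\T X$, and let $\mu_\theta$ be the law of $X$ given $U^\T X=\theta$. Set
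\[
C^{(r)}(\mu)=\sup_U\ \operatorname*{ess\,sup}_{\theta\sim\mu_r}\ C_2(\mu_\theta).
\]
The constant $C_2^\sub(\mu)$ is the maximum of $C_2(\mu)$ and all the $C^{(r)}(\mu)$. For $1<\beta\le2$, the constants $C_\beta^\sub$ and $C_2^\sub$ agree up to a factor depending only on $\beta$ \cite[\S7.6.2]{BGL}.

\medskip\noindent\textbf{Divergences.}
For $0<\alpha<1$, let $D_\alpha(\pi\|\nu)=\big(1-\int(\d\pi/\d\nu)^\alpha\d\nu\big)/(\alpha(1-\alpha))$. By \cite[Section~2.2]{LMZ}, the smallest error achievable with features $U$ is
\begin{equation}\label{eq:Delta}
\Delta(\ell,U)=\frac{1-(Z_{\alpha,r}/Z_\pi)^\alpha}{\alpha(1-\alpha)},\qquad
Z_\pi=\int\ell\,\d\mu,\quad Z_{\alpha,r}=\int\Big(\int\ell^\alpha\d\mu_\theta\Big)^{1/\alpha}\d\mu_r(\theta).
\end{equation}
Thus $D_\alpha(\pi\|\pi^\opt_{\alpha,r})=\Delta(\ell,U_r)$. We call $\ell$ \emph{admissible} if $\log\ell$ is smooth and bounded, with bounded gradient.

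\subsection{Necessity of the conditional Poincar\'e inequality}

We want conclusions that do not depend on how a certificate is derived, so we consider the best possible one.

\begin{definition}[Optimal certificate]
For $t>0$, let $\cE_{\alpha,r}(t)$ be the supremum of $D_\alpha(\pi\|\pi^\opt_{\alpha,r})$ over admissible $\ell$ with $\lambda_r>\lambda_{r+1}$ and $\sum_{k>r}\lambda_k\le t$.
\end{definition}

\begin{theorem}\label{thm:necessity}
Let $0<\alpha<1$ and $\delta_\alpha=(1-2^{\alpha-1})/(\alpha(1-\alpha))$. Whether or not $C^{(r)}(\mu)$ is finite,
\[
\liminf_{t\to0}\frac{\cE_{\alpha,r}(t)}t\ge\frac{C^{(r)}(\mu)}2,
\qquad\text{and}\qquad
\cE_{\alpha,r}(t)\ge\delta_\alpha\quad\text{for all }t>\frac4{C^{(r)}(\mu)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:necessity}. Conversely, the proof of \eqref{eq:LMZ} uses only the conditionals of codimension $r$, so $\cE_{\alpha,r}(t)=O(t)$ when $C^{(r)}(\mu)<\infty$. Hence there is either a linear certificate, or no certificate below $\delta_\alpha$.

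\section{Tail bound for the reference measure}\label{sec:tails}

\subsection{A functional inequality for the reciprocal density}

If $C^{(r)}(\mu)$ is finite, then each $(r+1)$-dimensional marginal of $\mu$ satisfies a Poincar\'e inequality on almost every line. We use the following dual form of the one-dimensional inequality, with the conventions $1/0=\infty$ and $0\cdot\infty=0$.

\begin{lemma}\label{lem:dual}
Let $p\ge0$ be integrable on $\R$. Suppose that $p=0$ a.e., or that its normalization has Poincar\'e constant at most $1$. Then $g=1/p$ satisfies
\begin{equation}\label{eq:dual}
\int F^2g\le\int(F')^2g
\end{equation}
for every compactly supported, absolutely continuous $F$.
\end{lemma}

This is a version of the classical correspondence between Neumann and Dirichlet problems; compare \cite[Proposition~2]{RBI}. A proof is in Appendix~\ref{app:dual}. Its advantage is that \eqref{eq:dual} is \emph{linear} in $g$. It can therefore be integrated over families of lines, whatever the regularity or shape of the density.

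\subsection{The iterated-logarithm bound}

A \emph{tube} is the set of points within a fixed distance of a line. For a unit vector $e$, define
\[
T_e(R)=-\log\min\big\{\mu(e^\T z\ge R),\ \mu(e^\T z\le-R)\big\},\qquad
\kappa(e)=\limsup_{R\to\infty}\frac{T_e(R)\log\log R}{R^2}.
\]

\begin{theorem}\label{thm:tail}
Suppose that $C^{(r)}(\mu)<\infty$ and that $\mu$ is not supported in a tube. Then, for every unit vector $e$,
\[
\kappa(e)\ge\frac1{4\,C^{(r)}(\mu)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tail}.

\begin{remark}
The following heuristic, which the proof does not rely on, explains the threshold. Let $\d\mu\propto e^{-V}\d z$ on $\R^2$, and write the level curves $\{V=t\}$ as $|y|=u(x,t)$. Along a tangent line parametrized by $x$, the second derivative of $V$ is $-u_{xx}/u_t$. Poincar\'e constant $1$ on lines thus suggests $u_t+u_{xx}\le0$, so that $u(\sqrt2B_t,t)$ is a supermartingale for a Brownian motion $B$. Suppose the level sets extend on both sides beyond the envelope $2\sqrt{t\log\log t}$ of $\sqrt2B_t$. Then the motion can remain inside them forever, which prevents their width from tending to infinity.
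\end{remark}

\subsection{Consequences for dimension reduction}

Theorems~\ref{thm:necessity} and~\ref{thm:tail} immediately give the following.

\begin{corollary}\label{cor:nogo}
Suppose that $\mu$ is not supported in a tube. For all $0<\alpha<1$, all $1\le r\le d-1$ and all unit vectors $e$,
\[
\liminf_{t\to0}\frac{\cE_{\alpha,r}(t)}t\ge\frac1{8\kappa(e)},\qquad\text{and}\qquad\cE_{\alpha,r}(t)\ge\delta_\alpha\quad\text{for all }t>16\kappa(e).
\]
\end{corollary}

We have $\kappa(e)=0$ if $e^\T X$ is Laplace, logistic or Student, or has density proportional to $e^{-|x|^p}$ with $0<p<2$. For a fully supported $\mu$, one such marginal is enough, whatever the other coordinates and their dependence. At every rank there are then targets whose trailing eigenvalues are arbitrarily small, and whose squared Hellinger error $D_{1/2}/4$ exceeds $0.29$. The KL error is then bounded below too.

The same conclusion applies to any hypothesis on all conditionals that implies the Poincar\'e inequality. This includes the subspace versions of the Lata\l a--Oleszkiewicz inequalities mentioned in \cite[Section~8]{LMZ}. Outside tubes, they cannot hold for the two-sided tails $e^{-|x|^p}$, $p<2$, for which the ordinary versions were designed.

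\section{Reference measures at the threshold}\label{sec:sharp}

\subsection{Construction from the backward heat equation}

Write $z=(x,y)\in\R\times\R^{d-1}$. Let $m$ be a measure on $[-1,1]\setminus\{0\}$ that charges both signs, has infinite total mass, and satisfies $\int|\omega|\,\d m<\infty$. Define
\[
u(x,t)=\int\big(1-M_\omega(x,t)\big)\,\d m(\omega),\qquad M_\omega(x,t)=e^{\omega x-\omega^2t}.
\]

\begin{proposition}\label{prop:construction}
Suppose that $A=\sup\{u_t(x,t):u(x,t)\ge0\}$ is finite. Then the equation $u(x,V(x,y))=A|y|^2/2$ defines a smooth convex function $V$ on $\R^d$ with compact sublevel sets. For $0<\delta\le1/(2d)$, the probability measure $\d\mu^\delta(z)\propto\exp(-\delta^{-2}V(\delta z))\,\d z$ satisfies
\[
C_2^\sub(\mu^\delta)\le\frac{1+2\delta}{1-\delta}.
\]
If $m$ is symmetric, then $A=\int\omega^2\d m<\infty$.
\end{proposition}

\subsection{Sharpness of the bound}

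The choice $\d m=\d\omega/(2|\omega|)$ reaches the threshold.

\begin{theorem}\label{thm:sharp}
Let $V=V(x,y)$ be defined by
\[
\int_0^1\big(1-\cosh(\omega x)\,e^{-\omega^2V}\big)\frac{\d\omega}\omega=\frac{|y|^2}4 .
\]
For $0<\delta\le1/(2d)$, the measure $\mu^\delta$ has a smooth, positive, even, log-concave density, and
\[
C^\sub_2(\mu^\delta)\le\frac{1+2\delta}{1-\delta},\qquad
T_{e_1}(R)\sim\frac{R^2}{4\log\log R}\quad\text{as }R\to\infty.
\]
Hence the constant in Theorem~\ref{thm:tail} is optimal for every $d$ and $r$.
\end{theorem}

These measures are not sub-Gaussian, so they satisfy no logarithmic Sobolev inequality \cite[\S5.4]{BGL}. The constant in \eqref{eq:LMZ} is therefore finite for every $\alpha<1$ and infinite for $\alpha=1$.

Theorem~\ref{thm:tail} excludes tubes, involves both tails, and uses a limit superior. None of these qualifications can be removed, even for log-concave measures.

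\begin{proposition}\label{prop:qualifications}
For every $d\ge2$, each of the following occurs for some log-concave $\mu$ with $C_2^\sub(\mu)<\infty$.
\begin{enumerate}
\item[(i)] The support is a tube, and the first coordinate is Laplace distributed.
\item[(ii)] The support is $\R^d$, and $-\log\mu(x\ge R)=O(R^p)$ for a prescribed $p\in(1,2)$.
\item[(iii)] The support is $\R^d$, the measure is even, and $T_{e_1}(R)=O(R\log R)$ along a sequence $R\to\infty$.
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendices~\ref{app:construction}--\ref{app:qualifications}.

\section{Connection to broader literature}\label{sec:literature}

The certificate \eqref{eq:LMZ} was obtained for the KL divergence in \cite{ZCLSM}, in a linear form for the Hellinger distance in \cite{CT}, and for $0<\alpha\le1$ in \cite{LMZ}. It was sharpened for Gaussian references in \cite{LCLMZ}. The closest negative result we know is due to Teixeira Parente, Wallin and Wohlmuth \cite{PWW}. They show by explicit computation that independent exponential variables have unbounded conditional Poincar\'e constants, and they derive weaker estimates whose constants depend on a uniform gradient bound. The classical general restriction is the exponential integrability that follows from any Poincar\'e inequality \cite[\S4.4]{BGL}. We are not aware of an earlier stronger restriction under the subspace inequality, or of a fully supported example in dimension $d\ge2$ that is not sub-Gaussian.

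Existing methods for heavy-tailed priors modify the problem. They restrict the features to coordinates \cite{FDUZ}, or first transport the prior to a Gaussian \cite{CTZ}. Corollary~\ref{cor:nogo} shows that some modification is unavoidable. For log-concave $\mu$, the recently posted proofs of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL,BK}) control each $C_2(\mu_\theta)$ by the conditional covariance. They do not address when these covariances are uniformly bounded, and we do not use them.

Several of our tools come from elsewhere. The alternative in Theorem~\ref{thm:tail} is modelled on a theorem of Wang \cite{Wang}, by which a convex ancient mean curvature flow either sweeps out space or stays in a slab. Wang's proof, which also tracks the width of long level sets, concerns convex solutions of an equation, whereas we have an integral inequality for a measurable density. Our barrier function is the mixture of exponentials used by Robbins and Siegmund \cite{RS} for iterated-logarithm boundaries, and we use it as an exponential weight in the manner of Agmon \cite{Agmon}. The Poincar\'e bound in Proposition~\ref{prop:construction} is a simple case of the Lichnerowicz inequality in negative effective dimension \cite{Ohta,KM}.

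\section{Conclusion}

A certificate for principal features in terms of the trailing eigenvalues exists exactly when the conditionals of the reference satisfy a uniform Poincar\'e inequality. Because this must hold in every orientation, it constrains the tails far more than the ordinary Poincar\'e inequality does. Outside tubes, the threshold for two-sided tails is \eqref{eq:threshold}.

Our lower bounds concern the worst case over likelihoods, and they leave open what can be certified for restricted classes of forward models. It would also be interesting to find the exact trade-off between the two tails in Proposition~\ref{prop:qualifications}(ii).

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:necessity}}\label{app:necessity}

Write $\mathcal R(\ell,U)=\int|\nabla_\perp\log\ell|^2\d\pi$.

\medskip\noindent\textbf{From principal features to arbitrary features.}
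We claim that, for admissible $\ell$ and any $U=(u_1,\dots,u_r)$,
\begin{equation}\label{eq:anyU}
\mathcal R(\ell,U)<t\quad\Longrightarrow\quad\Delta(\ell,U)\le\cE_{\alpha,r}(t).
\end{equation}
Let $\ell_N=\ell\exp\big(N^{-1/2}\sum_j\sin(Nu_j^\T z)\big)$, with diagnostic matrix $H_N$. Then $\ell_N\to\ell$ uniformly, and $H_N/N\to UU^\T/2$ by the Riemann--Lebesgue lemma. So $H_N$ has an eigenvalue gap at rank $r$ for large $N$, and its principal subspace has orthonormal bases $U^N\to U$. Moreover, $\sum_{k>r}\lambda_k(H_N)\le\mathcal R(\ell_N,U)\to\mathcal R(\ell,U)<t$.

It remains to check that $\Delta(\ell_N,U^N)\to\Delta(\ell,U)$. We have $Z_{\alpha,r}=\int a^{1/\alpha}b^{1-1/\alpha}\d\theta$, where $a$ and $b$ are the densities of the images of $\ell^\alpha\mu$ and $\mu$ under $U^\T$. The corresponding densities for $(\ell_N,U^N)$ converge to these in $L^1$, because rotations act continuously on $L^1(\R^d)$. The integrand is Lipschitz in $(a,b)$ on each cone $\{0\le a\le Cb\}$. This proves \eqref{eq:anyU}.

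\medskip\noindent\textbf{The slope.}
Suppose that $C=2\liminf_{t\to0}\cE_{\alpha,r}(t)/t$ is finite. Fix $U$ and $f\in C_c^\infty(\R^d)$, and let $\ell=(1+sf)^{1/\alpha}$. As $s\to0$, formula \eqref{eq:Delta} gives
\[
\Delta(\ell,U)=\frac{s^2}{2\alpha^2}\int\Var_{\mu_\theta}(f)\,\d\mu_r+O(s^3),\qquad
\mathcal R(\ell,U)=\frac{s^2}{\alpha^2}\int|\nabla_\perp f|^2\d\mu+O(s^3).
\]
Apply \eqref{eq:anyU} with $t=cs^2/\alpha^2$, for any $c>\int|\nabla_\perp f|^2\d\mu$. This yields $\int\Var_{\mu_\theta}(f)\,\d\mu_r\le C\int|\nabla_\perp f|^2\d\mu$. Replacing $f$ by $\chi(U^\T z)f$, with $\chi\in C^\infty_c(\R^r)$ arbitrary, gives $\Var_{\mu_\theta}(f)\le C\int|\nabla_\perp f|^2\d\mu_\theta$ for $\mu_r$-a.e.\ $\theta$. Letting $f$ run over a countable $C^1$-dense family $\mathcal F=-\mathcal F\subset C_c^\infty(\R^d)$, we get $C^{(r)}(\mu)\le C$.

\medskip\noindent\textbf{The level $\delta_\alpha$.}
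Let $t>4/C^{(r)}(\mu)$. For some $U$, we have $C_2(\mu_\theta)>4/t$ on a set of positive $\mu_r$-measure. For each such $\theta$, some $f_0\in\mathcal F$ witnesses this inequality. Split $f_0$ at a $\mu_\theta$-median $q_0$. After a change of sign if necessary,
\[
\int(f_0-q_0)_+^2\,\d\mu_\theta>\frac4t\int_{\{f_0>q_0\}}|\nabla_\perp f_0|^2\d\mu_\theta .
\]
Replace $q_0$ by a slightly larger rational. Replace the positive part by a member of a fixed sequence of smooth, nonnegative, $1$-Lipschitz approximations that vanish on $(-\infty,0]$. We obtain a smooth $f\ge0$, from a fixed countable family, with
\[
\mu_\theta(f>0)\le\tfrac12,\qquad4\int|\nabla_\perp f|^2\d\mu_\theta<t\int f^2\d\mu_\theta .
\]
Hence a single $f$ works for all $\theta$ in a set $\Theta$ with $\mu_r(\Theta)>0$.

Take $\ell=s+\chi(U^\T z)^2f^2$, where $s\downarrow0$ and the functions $\chi\in C_c^\infty(\R^r;[0,1])$ converge to $1_\Theta$ $\mu_r$-a.e. Since $|\nabla_\perp\ell|^2/\ell\le4\chi^2|\nabla_\perp f|^2$, eventually $\mathcal R(\ell,U)<t$. For $\theta\in\Theta$, H\"older's inequality gives $(\int f^{2\alpha}\d\mu_\theta)^{1/\alpha}\le2^{1-1/\alpha}\int f^2\d\mu_\theta$. So the limit of $(Z_{\alpha,r}/Z_\pi)^\alpha$ is at most $2^{\alpha-1}$, and \eqref{eq:anyU} gives $\cE_{\alpha,r}(t)\ge\delta_\alpha$. \qed

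\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Assume that $J=\int(F')^2/p$ is finite. Let $v\in C_c^\infty(\R)$, and let $f$ be a primitive of $v$ with $\int fp=0$. Then
\[
\Big(\int Fv\Big)^2=\Big(\int F'f\Big)^2\le J\int f^2p\le J\int v^2p .
\]
By dominated convergence, the inequality between the outer terms extends to bounded measurable $v$ with compact support. The choice $v=F/(p+s)$ gives $\int F^2/(p+s)\le J$. Let $s\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Rescale so that $C^{(r)}(\mu)=1$, and suppose that $\kappa=\kappa(e)<1/4$. We must show that $\mu$ is supported in a tube. We will build long convex sets on which local averages of the reciprocal density are controlled, and then show that their widths stay bounded.

\medskip\noindent\textbf{Reduction to lines.}
Let $E\ni e$ be a subspace of dimension $n=r+1$, and let $\rho$ be a Borel density of the marginal of $\mu$ on $E$. For a unit vector $v\in E$, let $U$ span $E\cap v^\perp$, and test the Poincar\'e inequality of $\mu_\theta$ on functions of $v^\T z$. By Lemma~\ref{lem:dual}, $g=1/\rho$ satisfies \eqref{eq:dual} on almost every line parallel to $v$.

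It suffices to show that each such marginal is supported in a tube. Indeed, $e^\T X$ is unbounded, so the axis of that tube is not orthogonal to $e$. Every $e'\perp e$ lies in some $E$, and therefore $(e'-ce)^\T X$ is bounded for some $c\in\R$. Applying this to a basis of $e^\perp$ places $\mu$ in a tube.

From now on $\d\mu=\rho\,\d z$ on $\R^n$, with $z=(x,y)$ and $x=e^\T z$. After a translation, which does not change $\kappa$, we have $\rho\ge c_0>0$ on $B(0,2b)$ for some $b\in(0,1]$. Fix $0<\eta\le1/20$ with $4\kappa(1+8\eta)^2<1$, and set
\[
\gamma=1+\eta,\qquad\eps=\frac{\eta b}{24n},\qquad\Lambda(t)=2\sqrt{t\log\log t},\qquad a(t)=(1+4\eta)\Lambda(t).
\]
Constants $c,C>0$ may depend on $\rho$, $n$ and $\eta$, but not on the parameters $t_0,t_1$ introduced below.

Let $G_s(z)\in(0,\infty]$ be the average of $g$ over $B(z,s)$. By linearity, $G_s$ satisfies \eqref{eq:dual} on \emph{every} line. This remains true if a line on which $x$ is not constant is parametrized by $x$, since the speed is then at least $1$.

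\medskip\noindent\textbf{Convex sets on which the averages are controlled.}

\begin{lemma}\label{lem:three}
Let $0<s<s'$. There is $C=C(n,s,s')$ such that, for $z$ on a segment $[z_1,z_2]$,
\[
G_s(z)\le Ce^{-\min_i|z-z_i|}\big(G_{s'}(z_1)+G_{s'}(z_2)\big).
\]
Moreover, $\sup_{\conv S}G_s\le C\sup_SG_{s'}$ for every $S\subset\R^n$.
\end{lemma}

\begin{proof}
Let $d_i=|z-z_i|$. Consider a line parallel to the segment that meets $B(z,s)$ in the chord $|\sigma|<q$, where $\sigma$ is arclength. It meets the balls $B(z_i,s')$ in chords centred at $-d_1$ and $d_2$, of half-length at least $q+s'-s$. Let $\chi$ equal $1$ on $[-d_1-q,d_2+q]$ and decrease linearly to $0$ over a length $s'-s$ at each end.

Suppose that $g$ is integrable on the two end chords. Then \eqref{eq:dual} with $F=\chi$ shows that $g$ is integrable between them. With $F=\chi e^{-|\sigma|/2}$ it gives
\[
\frac34\int_{\{\chi=1\}}e^{-|\sigma|}g\le Ce^{-\min_id_i}\int_{\text{end chords}}g .
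\]
Integrating over the lines proves the first claim. The second follows from Carath\'eodory's theorem and $n$ applications of the first, with intermediate radii.
\end{proof}

\begin{lemma}\label{lem:seed}
There is $R_0$ with the following property. For every Borel set $S\subset\{|z|\ge R_0\}$ with $\mu(S)>0$, some $z$ within distance $\eps$ of $S$ satisfies $G_{3\eps}((1-2\eta)z)\le C/\mu(S)$.
\end{lemma}

\begin{proof}
Let $|z|$ be large, $P=B(z,\eps)$ and $Q=B((1-\eta)z,4\eps)$, and suppose that $\mu(P)>0$. The line through $z'\in P$ and $z''\in Q$ contains the point $z'+(z''-z')/\eta$, whose norm is at most $5\eps/\eta\le b$. So the integral of $\rho$ over its chord in $B(0,2b)$ is at least $2bc_0$. Its chord in $Q$ lies between that chord and its chord in $P$.

Call the line \emph{heavy} if the integral of $\rho$ over its chord in $P$ exceeds
\[
s=\frac{\mu(P)}{2|S^{n-1}|\,|z|^{n-1}}.
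\]
On a heavy line, apply \eqref{eq:dual} to the function $F$ that rises from $0$ to $1$ across $B(0,2b)$ and returns to $0$ across $P$, with $F'$ proportional to $\rho$ on each of these chords. This bounds the integral of $g$ over the chord in $Q$ by $1/(2bc_0)+1/s\le C/s$.

For each fixed $z''$, polar coordinates about $z''$ show that the points $z'\in P$ giving a line that is not heavy have mass at most $\mu(P)/2$. For almost every $z'$, almost every line through $z'$ satisfies \eqref{eq:dual}, by Fubini's theorem. Polar coordinates about $z'$ then give
\[
\frac{\mu(P)}2\int_Qg\le\int_P\int_Qg(z'')\,1_{\text{heavy}}\,\d z''\,\d\mu(z')\le\mu(P)\frac{C|z|^{n-1}}s .
\]
Thus $G_{4\eps}((1-\eta)z)\le C|z|^{2n-2}/\mu(P)$. Since $G_{4\eps}(0)\le1/c_0$, Lemma~\ref{lem:three} yields
\[
G_{3\eps}((1-2\eta)z)\le Ce^{-\eta|z|/2}/\mu(B(z,\eps)).
\]
Finally, cover $S$ by balls $B(z,\eps)$ that meet $S$ and have centres in a fixed fine lattice. The sum of $e^{-\eta|z|/2}$ over the lattice is finite, so one of these balls has mass at least $ce^{-\eta|z|/2}\mu(S)$.
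\end{proof}

Define the increasing family $K_t=\conv\{G_{3\eps}\le e^t\}$. These sets are bounded, because $\mu(B(z,3\eps))\,G_{3\eps}(z)\ge c$ by the Cauchy--Schwarz inequality. For large $t$ we have:
\begin{enumerate}
\item[(K1)] $K_t\supset B(0,b)$, and $G_\eps,G_{2\eps}\le Ce^t$ on $K_t$;
\item[(K2)] the projection of $K_t$ on the $x$-axis contains $[-a(t),a(t)]$.
\end{enumerate}
Property (K1) follows from the lower bound on $\rho$ and Lemma~\ref{lem:three}. For (K2), take $R=(1+8\eta)\Lambda(t)$, so that $T_e(R)\le(4\kappa(1+8\eta)^2+o(1))\,t$. Apply Lemma~\ref{lem:seed} to $\{\pm x\ge R\}$, and note that $(1-2\eta)(1+8\eta)>1+4\eta$.

Applied to unit balls centred in the support, Lemma~\ref{lem:seed} also shows that $\mu$ is supported in a tube as soon as $\bigcup_tK_t$ lies in a tube. We will prove the latter.

\medskip\noindent\textbf{The barrier.}
For a small $\omega_0\in(0,1/2]$, to be fixed in terms of $\eta$, let
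\[
h(x,t)=\int_0^{\omega_0}\cosh(\omega x)\,e^{-\gamma\omega^2t}\,\frac{\d\omega}{\omega\,(\log(1/\omega))^\gamma}.
\]
Then $h_t=-\gamma h_{xx}<0$, and $h(x,\cdot)$ decreases from $\infty$ to $0$. The first partial derivatives of $\log h$ and $\log h_{xx}$ are at most $\omega_0$ in absolute value. For $|y|<1$, define $\psi(x,y)$ by
\[
h(x,\psi(x,y))=1-|y|.
\]
This function increases with $|x|$ and with $|y|$.

Let $x=\sigma\Lambda(t)$, with $\sigma>0$ fixed and $t\to\infty$. For any fixed $\gamma\ge1$,
\begin{equation}\label{eq:laplace}
\int_{1/x}^{2x/t}\cosh(\omega x)e^{-\gamma\omega^2t}\frac{\d\omega}\omega=(\log t)^{\sigma^2/\gamma+o(1)},\qquad
\sup_{\omega\ge2x/t}\cosh(\omega x)e^{-\gamma\omega^2t}\le e^{-2x^2/t}\to0 .
\end{equation}
Indeed, $\omega x-\gamma\omega^2t=(\sigma^2/\gamma)\log\log t-\gamma t(\omega-\omega_*)^2$ with $\omega_*=x/(2\gamma t)$. For the measure $\d\omega/\omega$, the range of integration has mass $\log(2x^2/t)$, and the window $[\omega_*,\omega_*+t^{-1/2}]$ has mass of order $(\log\log t)^{-1/2}$. These give the upper and lower bounds.

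On that range, $\log(1/\omega)\sim\frac12\log t$. The remaining $\omega$ contribute $o(1)$ to $h$. So $h(\sigma\Lambda(t),t)$ tends to $0$ if $\sigma<\gamma$, and to $\infty$ if $\sigma>\gamma$. Consequently, as $t\to\infty$,
\begin{equation}\label{eq:levels}
\big\{|x|\le(\gamma-o(1))\Lambda(t),\ |y|\le\tfrac12\big\}\subset\{\psi\le t\}\subset\big\{|x|\le(\gamma+o(1))\Lambda(t)\big\}.
\end{equation}

The next lemma integrates \eqref{eq:dual} over the tangent lines to the level curves of $\psi$. For $t_0\in\R$, put $w(t)=e^{-\max\{t,t_0\}}$. For $\Omega\subset\R^2$, let $\partial_L\Omega$ be the set of points within distance $L$, in the maximum norm, of both $\Omega$ and its complement.

\begin{lemma}\label{lem:barrier}
There are $L$ and $C$, depending only on $\gamma$, such that the following holds for all sufficiently small $\omega_0$, uniformly in $t_0$. Let $f:\R^2\to[0,\infty]$ be Borel and satisfy \eqref{eq:dual} on every line parametrized by the first coordinate. Put $\widetilde f(x,t)=f(x,1-h(x,t))$. If $\Omega$ is a bounded Borel set and $\widetilde f$ is bounded on $\Omega\cup\partial_L\Omega$, then
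\[
\int_\Omega\widetilde f(x,t)\,w(t)\,\d x\,\d t\le C\int_{\partial_L\Omega}\widetilde f(x,t)\,w(t)\,\d x\,\d t .
\]
\end{lemma}

\begin{proof}
We first choose a test function. For $F_0(s)=e^{-s^2/2\gamma}$ we have $k_0=(F_0')^2-F_0^2=(s^2/\gamma^2-1)e^{-s^2/\gamma}$. Also
\[
\frac{w(t-s^2/2\gamma)}{w(t)}=e^{s^2/2\gamma}q(s),\qquad q(s)=\min\big\{1,e^{(t-t_0)_+-s^2/2\gamma}\big\}.
\]
The function $q$ is nonincreasing in $|s|$, and $k_0$ changes sign at $|s|=\gamma$. Therefore
\[
\int k_0\,e^{s^2/2\gamma}q\,\d s\le q(\gamma)\int k_0\,e^{s^2/2\gamma}\,\d s\le-e^{-\gamma/2}\sqrt{2\pi\gamma}\,(1-1/\gamma)<0 .
\]
Let $F=(F_0-F_0(S))_+$ and $k=(F')^2-F^2$. As $S\to\infty$, we have $\int|k-k_0|e^{s^2/2\gamma}\d s\to0$. So we can fix $S\ge1$ such that
\begin{equation}\label{eq:kernel}
\int_{-S}^Sk(s)\,w(t-s^2/2\gamma)\,\d s\le-c\,w(t)\qquad\text{for all }t\text{ and }t_0 .
\end{equation}

For $|s|\le S$, define $\Phi_s(\xi,\tau)=(\xi+s,t)$ by
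\[
h(\xi+s,t)=h(\xi,\tau)+s\,h_x(\xi,\tau).
\]
Since $\log h_{xx}$ varies slowly, for $0\le v\le S^2$ we have
\begin{align*}
h(\xi+s,\tau)-h(\xi,\tau)-s\,h_x(\xi,\tau)&=(1+O(\omega_0))\,\tfrac12s^2\,h_{xx}(\xi,\tau),\\
h(\xi+s,\tau)-h(\xi+s,\tau+v)&=(1+O(\omega_0))\,\gamma v\,h_{xx}(\xi,\tau).
\end{align*}
Hence $t$ is well defined, and uniformly in $(\xi,\tau,s)$,
\[
t=\tau+\frac{s^2}{2\gamma}+O(\omega_0),\qquad
\frac{\partial t}{\partial\tau}=\frac{(h_{xx}+s\,h_{xxx})(\xi,\tau)}{h_{xx}(\xi+s,t)}=1+O(\omega_0).
\]
So $\Phi_s$ is a diffeomorphism of $\R^2$ with Jacobian $1+O(\omega_0)$, and it moves points by at most $L=S^2$.

The function $s\mapsto\widetilde f(\Phi_s(\xi,\tau))$ is the restriction of $f$ to a line. Thus $\int k(s)\widetilde f(\Phi_s(\xi,\tau))\,\d s\ge0$ for $(\xi,\tau)\in\Omega$. Multiply by $w(\tau)$, integrate over $\Omega$, and change variables. Since $\log w$ is $1$-Lipschitz, we obtain $\int\widetilde f\,\Psi\,\d x\,\d t\ge0$, where
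\[
\Psi(x,t)=\int_{-S}^S(1+O(\omega_0))\,k(s)\,w(t-s^2/2\gamma)\,1_\Omega(\Phi_s^{-1}(x,t))\,\d s .
\]
We have $|\Psi|\le Cw$ everywhere, and $\Psi=0$ outside $\Omega\cup\partial_L\Omega$. On $\Omega\setminus\partial_L\Omega$ the indicator equals $1$, so \eqref{eq:kernel} gives $\Psi\le-cw/2$ for small $\omega_0$. The lemma follows.
\end{proof}

Fix $\omega_0$ so that Lemma~\ref{lem:barrier} applies and $2L\omega_0\le1/50$. Let $t_0$ be a large constant, chosen below. Let $t_1\ge t_0$ be arbitrary, and put $t_2=\gamma t_1$. We will show that
\[
K=K_{t_1}\cap\{|x|\le a(t_1)\}
\]
lies in a tube whose radius does not depend on $t_1$.

\medskip\noindent\textbf{Normalization.}
By (K2), $K$ contains a segment joining the hyperplanes $x=\pm a(t_1)$. Apply a shear $(x,y)\mapsto(x,y-y_0-xy_1)$ that moves this segment to the $x$-axis. Let $D\ni0$ be the projection of the sheared set $K$ on the $y$ variables. By (K1), $D$ contains a ball of radius $b$. Convex combinations of the segment and $K$, with weights $1-\eta$ and $\eta$, show that
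\[
K\supset\{|x|\le(1-2\eta)a(t_1)\}\times\eta D .
\]
By John's theorem, a further affine change of $y$ places $\eta D$ between the open ball of radius $1$ and the closed ball of radius $n$, both centred at $0$. The image of $D$ then contains $0$ and has diameter at most $2n/\eta$.

We now work in these coordinates, and we regard the functions $G_s$, still defined by the original balls, as functions of the new variables. The coordinate $x$ is unchanged, so $G=G_\eps$ still satisfies \eqref{eq:dual} on lines parametrized by $x$. For large $t_0$:
\begin{enumerate}
\item[(N1)] $K\subset\{|y|\le2n/\eta\}$;
\item[(N2)] a vector of original length at most $3\eps$ has new components $|v_x|\le1$ and $|v_y|\le1/8$;
\item[(N3)] $\{\psi\le t_2+L\}\subset K$, so $G\le Ce^{t_1}$ on this set.
\end{enumerate}
For (N2), the original ball $B(0,b)$ lies in $K$, so $|v_y|\le(3\eps/b)(n/\eta)=1/8$. Property (N3) follows from \eqref{eq:levels}, because $\gamma^{3/2}<(1-2\eta)(1+4\eta)$ for $0<\eta\le1/20$.

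\medskip\noindent\textbf{Reduction to a neighbourhood of the axis.}
Define
\[
\Sigma=\{|y|\le\tfrac12,\ \psi\le t_2\},\qquad I=\int_\Sigma G\,w(\psi)\,\d x\,\d y .
\]
This integral is finite by (N3). For a unit vector $\widehat y\in\R^{n-1}$, apply Lemma~\ref{lem:barrier} to $f(x,s)=G(x,s\widehat y)$ and the bounded set $\Omega=\{t\le t_2,\ h\le11/12\}$.

On $\Omega\cup\partial_L\Omega$ we have $h\le23/24$ and $t\le t_2+L$, so $\widetilde f\le Ce^{t_1}$ there. The part of $\partial_L\Omega$ with $t\ge t_2-L$ therefore contributes at most $C\Lambda(t_2)e^{t_1-t_2}\le C$. On the rest of $\partial_L\Omega$ we have $1/24\le1-h\le1/8$.

Integrate over $\widehat y$ and substitute $y=(1-h(x,t))\widehat y$, so that
\[
\d t\,\d\widehat y=J\,\d y,\qquad J=\big(\gamma\,|y|^{n-2}\,h_{xx}(x,\psi)\big)^{-1}.
\]
Since $h_{xx}\le h\le1$, we have $J\ge1/\gamma$. Next, $h_{xx}(x,t)\ge c\int_0^{\omega_0}\omega^3e^{-\gamma\omega^2t}\d\omega\ge c(1+t_+)^{-2}$, and \eqref{eq:levels} gives $\psi\le C+x^2$ for $|y|\le1/2$. So $J\le C(1+|x|)^4$ when $1/24\le|y|\le1/8$. The sets $\Omega$ cover the part of $\Sigma$ where $|y|\ge1/12$. Adding the remaining part to both sides, we obtain
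\begin{equation}\label{eq:core}
I\le C+C\int_{\{|y|\le1/8,\ \psi\le t_2\}}(1+|x|)^4\,G\,w(\psi)\,\d x\,\d y .
\end{equation}

\medskip\noindent\textbf{Absorption of the axis term.}
This step uses the heavy tails at every scale between $t_0$ and $t_1$. We treat $x\ge0$; the other side is identical. Let $j\ge0$ be an integer with $\psi(j,0)\le t_2$, and set
\[
P_j=\{j\le x<j+1,\ |y|\le\tfrac18\},\qquad\tau=\max\{\psi(j,0),t_0\}\in[t_0,t_2].
\]
Below, $o(1)$ refers to $t_0\to\infty$, uniformly in $j$ and $t_1$. On $P_j$ we have $w(\psi)\le e^{-\tau}$ and, by \eqref{eq:levels}, $x\le(\gamma+o(1))\Lambda(\tau)$.

By (K2), there is a point $z_*\in K_{\tau/\gamma}$ whose first coordinate is
\[
x_*=a(\tau/\gamma)\in[(1+3\eta)\Lambda(\tau),\,2\Lambda(\tau)].
\]
It lies in $K$, because $\tau/\gamma\le t_1$. Put $\zeta=\eta/(16n)$. For $z\in P_j$, let $W(z)=z+\zeta(z-z_*)$, so that $z$ lies between $z_*$ and $W(z)$. We have $\eta\Lambda(\tau)\le x_*-x\le2\Lambda(\tau)$. Together with (N1), this shows that the components of $W(z)$ satisfy
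\[
-2\zeta\Lambda(\tau)\le W_x\le(\gamma-\zeta\eta+o(1))\Lambda(\tau),\qquad|W_y|\le\tfrac38 .
\]
By \eqref{eq:levels}, for large $t_0$ and every $v$ as in (N2), the point $W(z)+v$ lies in $\{|y|\le\frac12,\ \psi\le\tau\}$. This is a subset of $\Sigma$ on which $w(\psi)\ge e^{-\tau}$.

By Fubini's theorem, $G_{2\eps}(W)$ is at most a constant times the average of $G(W+v)$ over these $v$. For fixed $v$, the map $z\mapsto W(z)+v$ is a homothety of ratio $1+\zeta$. Hence
\[
\int_{P_j}G_{2\eps}(W(z))\,\d z\le Ce^\tau I .
\]
Also $G_{2\eps}(z_*)\le Ce^\tau$, by (K1). Original distances dominate differences of $x$-coordinates, so Lemma~\ref{lem:three} gives
\[
\int_{P_j}G\,w(\psi)\le Ce^{-\zeta\eta\Lambda(\tau)}(1+I).
\]
Since $\Lambda(\tau)\ge\max\{j/2,\Lambda(t_0)\}$, inequality \eqref{eq:core} becomes
\[
I\le C+C(1+I)\sum_{j\ge0}(2+j)^4\,e^{-\zeta\eta\max\{j/2,\,\Lambda(t_0)\}} .
\]
The sum tends to $0$ as $t_0\to\infty$. Fix $t_0$ so that the coefficient of $1+I$ is at most $1/2$. Then $I$ is bounded independently of $t_1$.

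\medskip\noindent\textbf{Bounding the width.}
By \eqref{eq:levels}, the set $Q=\{|x|\le1,\ |y|\le\frac12\}$ lies in $\{\psi\le t_0\}$. So the average of $G$ over $Q$ is at most $Ce^{t_0}$. Averages are affinely invariant, and we now return to the original coordinates.

Let $\rho_\eps(z)$ be the average of $\rho$ over $B(z,\eps)$. This is a probability density, and $G\rho_\eps\ge1$. The Cauchy--Schwarz inequality gives
\[
\operatorname{vol}(Q)^2\le\int_QG\int_Q\rho_\eps\le Ce^{t_0}\operatorname{vol}(Q).
\]
By the choice of coordinates, $\operatorname{vol}(Q)\ge c\operatorname{vol}_{n-1}(D)$, where $D$ is measured after the shear alone. So the convex set $D$ has bounded volume. As it contains a ball of radius $b$, it has bounded diameter.

Thus $K$ lies within a distance independent of $t_1$ of some line. These lines all meet a fixed ball, since $0\in K$, so they converge along a sequence $t_1\to\infty$. The sets $K$ increase to $\bigcup_tK_t$, which therefore lies in a tube around the limiting line. \qed

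\subsection{Proof of Proposition~\ref{prop:construction}}\label{app:construction}

The function $u$ is smooth, and $u_t=\int\omega^2M_\omega\,\d m>0$. As $t\to-\infty$ we have $u\to-\infty$. As $t\to\infty$, monotone convergence and the infinite mass of $m$ give $u\to\infty$. So $V$ is well defined and smooth. Since $m$ charges both signs, $u(x,t)\to-\infty$ as $|x|\to\infty$ for fixed $t$. Hence the sets $\{V\le t\}=\{A|y|^2/2\le u(x,t)\}$ are compact.

Differentiate the defining equation twice in a direction $v=(v_x,v_y)$, writing $V'$ and $V''$ for the directional derivatives:
\[
u_t\,V''=A|v_y|^2+\int(v_x-\omega V')^2\,\omega^2M_\omega\,\d m .
\]
Since $u_t\le A$ at $(x,V)$, we get $V''\ge|v_y|^2+\min_{|\omega|\le1}(v_x-\omega V')^2\ge0$. For $V_\delta(z)=\delta^{-2}V(\delta z)$ this gives
\begin{equation}\label{eq:hess}
V_\delta''\ge|v_y|^2+\min_{|\omega|\le\delta}(v_x-\omega V_\delta')^2\ge(1-\delta)|v|^2-\delta\,(V_\delta')^2 .
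\end{equation}

Let $\nu$ be the conditional of $\mu^\delta$ on an affine subspace, possibly $\R^d$ itself. Inequality \eqref{eq:hess} holds on that subspace, where we set $\mathcal Lf=\operatorname{tr}\nabla^2f-\nabla V_\delta\cdot\nabla f$. Since $2\delta d\le1$,
\[
\delta\,(\nabla V_\delta\cdot\nabla f)^2\le2\delta\,(\operatorname{tr}\nabla^2f)^2+2\delta\,(\mathcal Lf)^2\le\|\nabla^2f\|_{\mathrm{HS}}^2+2\delta\,(\mathcal Lf)^2 .
\]
For smooth compactly supported $f$, Bochner's formula and \eqref{eq:hess} now yield
\[
\int(\mathcal Lf)^2\d\nu=\int\big(\|\nabla^2f\|^2_{\mathrm{HS}}+\nabla^2V_\delta(\nabla f,\nabla f)\big)\d\nu\ge(1-\delta)\int|\nabla f|^2\d\nu-2\delta\int(\mathcal Lf)^2\d\nu .
\]
The inequality $\int|\nabla f|^2\d\nu\le C\int(\mathcal Lf)^2\d\nu$ for all such $f$ implies $C_2(\nu)\le C$ \cite[\S4.8]{BGL}. This gives the stated bound.

Finally, let $m$ be symmetric. In the formulas for $u$ and $u_t$ we may replace $M_\omega$ by $\overline M_\omega=\cosh(\omega x)e^{-\omega^2t}$. The quantity $\omega^{-2}\log\overline M_\omega$ is nonincreasing in $|\omega|$. So there is $\omega_*\in[0,1]$ with $(\omega^2-\omega_*^2)(\overline M_\omega-1)\le0$ for all $|\omega|\le1$. Integrating gives $u_t\le\int\omega^2\d m-\omega_*^2u$. Hence $A\le\int\omega^2\d m$, and the point $(x,t)=(0,0)$ gives equality. \qed

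\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $A=1/2$, so Proposition~\ref{prop:construction} gives everything except the tail. Take $x=\sigma\Lambda(t)$, and split the integral defining $u$ at $1/x$ and $2x/t$. On the first range, $|1-\overline M_\omega|\le\omega^2(x^2+t)$, so the contribution is $O(1)$. By \eqref{eq:laplace} with $\gamma=1$,
\[
u(\sigma\Lambda(t),t)=\big(\tfrac12+o(1)\big)\log t-(\log t)^{\sigma^2+o(1)} .
\]
This tends to $+\infty$ for $\sigma<1$ and to $-\infty$ for $\sigma>1$. Since $u$ decreases in $|x|$, it follows that $\Lambda(V(x,y))\sim|x|$ as $|x|\to\infty$, uniformly for bounded $y$. Equivalently, $V\sim x^2/(4\log\log|x|)$, and $V_\delta$ has the same asymptotics.

Integrating over $\{R\le x\le R+1,\ |y|\le1\}$ gives the upper bound on $T_{e_1}(R)$. For the lower bound, note that $V_\delta\ge V_\delta(R,0)$ on $\{x\ge R\}$. For every $s\in(0,1)$,
\[
\mu^\delta(x\ge R)\le Ce^{-(1-s)V_\delta(R,0)}\int e^{-sV_\delta}\d z ,
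\]
and the integral is finite because $V_\delta$ is convex with compact sublevel sets. Let $R\to\infty$ and then $s\to0$. Optimality of the constant follows by letting $\delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:qualifications}}\label{app:qualifications}

\textbf{Case (i).} Take $\d\mu\propto e^{-|x|}1_{\{|y|\le1\}}\d z$. Let $S$ be a $k$-dimensional section of the tube, with conditional $\nu$, and let $z_0=(x_0,y_0)$ minimize $|x|$ on $S$. Then $|x|=|x_0|+|x-x_0|$ on $S$. The homothety of ratio $1/2$ about $z_0$ maps $S$ into itself, so $\int e^{|x-x_0|/2}\d\nu\le2^k$. Thus $\int|z-z_0|^2\d\nu$ is bounded in terms of $d$. For log-concave $\nu$, this second moment bounds $C_2(\nu)$ up to a universal factor \cite{Bobkov}.

\medskip\noindent\textbf{Case (ii).} Define $q>0$ by $p-1=1/(q+1)$. Take $\d m=\d\omega/|\omega|$ on $[-1,0)$ and $\d m=\exp(-\omega^{-q})\,\d\omega$ on $(0,1]$.

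We first check that $A<\infty$. The set $\{u\ge0,\ t\le t_*\}$ is compact for each $t_*$, so we may assume that $t$ is large. Then
\[
\int(1-M_\omega)_+\d m\le\int\min\{1,|\omega|(|x|+t)\}\,\d m\le C\log(|x|+t).
\]
Suppose that $|x|\ge4t/\log t$. Consider the $\omega$ with the sign of $x$ and $1\le|\omega|\log t\le2$. They satisfy $M_\omega\ge e^{|x|/(2\log t)}\ge e^{\sqrt{|x|}}$, and their $m$-mass is at least $e^{-(\log t)^q}/\log t$. Since $t\le x^2$, this forces $u<0$. So on $\{u\ge0\}$ we have $|x|<4t/\log t$, and $M_\omega>1$ only for $|\omega|<4/\log t$. There we also have $\int(M_\omega-1)_+\d m\le\int(1-M_\omega)_+\d m$. Hence
\[
u_t\le\int\omega^2\d m+\frac{16}{(\log t)^2}\,C\log t ,
\]
which is bounded.

Now let $t=x^p$ with $x\to+\infty$. For $\omega\ge x^{1-p}$ we have $\omega x\le\omega^2t$, and for $0<\omega\le x^{1-p}$ we have $\omega x\le\omega^{-q}$. So the positive $\omega$ contribute at least $-1$ to $u$, while the contribution of the negative $\omega$ tends to $+\infty$. Therefore $V(x,y)\le x^p$ for $|y|\le1$ and large $x$, and $\mu^\delta$ has the required tail.

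\medskip\noindent\textbf{Case (iii).} Let $\omega_1=1$, $R_k=e^{1/\omega_k}$ and $\omega_{k+1}=R_k^{-2}$. Let $m$ give mass $1/2$ to each of the points $\pm\omega_k$. Take $|x|\le R_k+1$ and $t=2R_k\log R_k$. For $j\le k$ we have $\overline M_{\omega_j}\le e^{-\omega_k(R_k-1)}\le1/2$. The terms with $j>k$ contribute at least $-\sum_{j>k}(\omega_jx)^2=-o(1)$ to $u$. So $u(x,t)\ge k/2-o(1)$. For large $k$ this gives $V\le2R_k\log R_k$ on $\{|x|\le R_k+1,\ |y|\le1\}$. Hence $\mu^\delta$ satisfies $T_{e_1}(R_k/\delta)=O(R_k\log R_k)$. \qed

\end{document}
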